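# BARRIERS FOR COLUMN PIVOTING IN RANK-REVEALING QR FACTORIZATIONS OF GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The known efficient pivoting strategies reveal the $k$th singular value of a matrix with $n$ columns within a factor of order $\sqrt{k(n-k)}$. A conjecture of 1997 says that the factor $\sqrt n$ is always attainable. We show that for a $k\times n$ standard Gaussian matrix, $n\ge 3k$, a factor $O(\sqrt n)$ is attainable with probability close to one, but that three broad classes of algorithms, with high probability, do no better than $\sqrt{kn}$ divided by a power of $\log n$. The classes are: sequential rules, which rank the columns by arbitrary individual scores and hold $k$ of them; stable rules, which include volume sampling and polynomials of polylogarithmic degree; and exchange methods with a fixed threshold, such as cyclic pivoting, started from Golub's pivoting. For the first two classes, $r$ further exchanges chosen with unlimited computation gain at most a factor $\sqrt r$, up to logarithms, and this is sharp. The lower bounds are unconditional, but they do not cover every polynomial-time algorithm.

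*AMS subject classification:* 65F25, 15A18, 60B20, 68Q17.

*Key words:* Rank-revealing QR factorization, column pivoting, random matrices, lower bounds.

## 1 Introduction.

Hong and Pan [15] proved that for every matrix $A$ with $n$ columns and every $k<n$, $k\le\operatorname{rank}A$, there is a factorization

$$A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k},$$

in which the ratio

$$\mu=\sigma_k(A)/\sigma_{\min}(R_{11})$$

is $O(\sqrt{k(n-k)})$. Pan and Tang [20] obtained such a factorization without singular vectors. Their cyclic pivoting starts from Golub's column pivoting [10] and exchanges columns as long as $|\det R_{11}|$ can be raised by more than a factor $1/f$. It ends with

$$\mu\le\sqrt{k(n-k+1)}/f.\tag{1.1}$$

Bounds of this order appear in [2, 12] and in recent work [5, 6]. As far as we know, no polynomial-time method guarantees a smaller order. The situation is the same for the related problem of E-optimal design [1].

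Goreinov, Tyrtyshnikov and Zamarashkin [11] conjectured that a $k\times n$ matrix with orthonormal rows always has a $k\times k$ submatrix whose inverse has norm at most $\sqrt n$. This would give $\mu\le\sqrt n$. It is therefore natural to ask whether the additional $\sqrt k$ in (1.1) is a defect of particular strategies, which a better pivoting criterion would remove. The published negative results that we know do not decide this. They are examples built against individual strategies (see [21]), or hardness results for approximation within constant factors [4, 17].

We study the question for $A=G$, a $k\times n$ matrix of independent standard normal entries, with $n\ge3k$. Zero rows may be appended if a tall matrix is wanted. We write $G_S$ for the columns with indices in a $k$-set $S$, and $\mu(S)=\sigma_k(G)/\sigma_{\min}(G_S)$. Our results are the following.

1. With probability close to one, some $S$ has $\mu(S)=O(\sqrt n)$. More generally, for large $r\le k/2$, the value $O(\sqrt{kn/r})$ is reached within $r$ exchanges of the first $k$ columns.

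2. Take any *sequential rule*, one that admits columns one at a time according to arbitrary individual scores and holds at most $k+r$ of them. Or take any *$D$-stable rule*, one whose output changes by about $D$ columns for each selected column that is resampled. With high probability, every $S$ within $r$ exchanges of the output satisfies
$$\mu(S)\ge\frac{\sqrt{kn}}{(1+D+\sqrt r)(\log n)^C},\tag{1.2}$$
where $D=0$ for sequential rules and $C$ is an absolute constant.

3. For fixed $f<1$, with high probability, every sequence of exchanges that starts from Golub's pivoting and gains at least $1/f$ at each step has length $O(\log^2n)$. Hence (1.2) applies to cyclic pivoting.

For $n=3k$, the best factorization has $\mu$ of order $\sqrt k$. When $D$ and $r$ are $k^{o(1)}$, all of these algorithms give $\mu\ge k^{1-o(1)}$. Within these classes, then, (1.1) is optimal up to subpolynomial factors, and the obstacle lies in finding good columns and not in their existence.

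Two ideas are borrowed. Passing through intermediate singular values on a rapidly decreasing sequence of scales follows Huang and Tikhomirov [16], who used it in the opposite direction, to bound growth in Gaussian elimination. Excluding stable algorithms by resampling part of the input is a method from random optimization [9], and we use a conditional form of it, as in [19].

Section 2 introduces exceptional blocks and shows that every unusually well-conditioned block is exceptional at some scale. Section 3 proves that well-conditioned blocks exist. Section 4 proves that the algorithms do not find them. Section 5 places familiar methods in our classes, and Section 6 discusses what remains open.

## 2 Exceptional blocks.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. "With high probability" means with probability tending to one as $k\to\infty$, uniformly in $n\ge3k$. A $k$-set $S$ is *within $r$ exchanges* of $S'$ if $|S\setminus S'|\le r$. For a given $S'$ there are at most $n^{2r}$ such sets. For a square matrix $X$, we write $s_1(X)\le s_2(X)\le\cdots$ for the singular values in *increasing* order.

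We use three known facts about standard Gaussian matrices. If $Z$ is $m\times m$, Szarek [22] showed that, for an absolute constant $C_0\ge1$,

$$\mathbb P\big(ci/\sqrt m\le s_i(Z)\le C_0\,i/\sqrt m\big)\ge1-Ce^{-ci^2},\qquad 1\le i\le m/2.\tag{2.1}$$

By Edelman [8],

$$\mathbb P\big(s_1(Z)\le t/\sqrt m\big)\le Ct.\tag{2.2}$$

Finally, the singular values of an $a\times b$ matrix, $a\le b$, lie in $[\sqrt b-\sqrt a-t,\ \sqrt b+\sqrt a+t]$ with probability at least $1-2e^{-t^2/2}$ [7]. With a union bound over $S$, this gives with high probability

$$\sqrt n/3\le\sigma_k(G)\le\sigma_1(G)\le2\sqrt n,\qquad\max_{|S|=k}\|G_S\|_2\le4\sqrt{k\log n}.\tag{2.3}$$

By (2.1), $s_i$ is normally about proportional to $i$. The next definition singles out blocks that violate this proportion between two indices.

DEFINITION 2.1. *Fix $u\ge1$, and for an integer $m$ put $m'=\lceil\sqrt{um}\,\rceil$. Let $m_0=\lfloor k/2\rfloor$ and $m_{l+1}=m_l'$, and let $\ell$ be the first index with $m_\ell<10^6u$. The numbers $m_0,\dots,m_{\ell-1}$ are the scales. A $k\times k$ matrix $X$ is exceptional at the scale $m$ if*

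$$s_{2m'}(X)>8C_0\,\frac{m'}{m}\,s_{2m}(X).$$

*A set $S$ is exceptional if $G_S$ is.*

LEMMA 2.1. *There are at most $1+\log_2\log_2k$ scales. If (2.3) holds and $S$ is exceptional at no scale, then*

$$\mu(S)\ge\frac{\sqrt{kn}}{u(\log n)^C}.$$

PROOF. Since $m'\le2\sqrt{um}$, we have $m_{l+1}/(4u)\le(m_l/(4u))^{1/2}$. Hence $m_l/(4u)\le k^{2^{-l}}$. At a scale the left side exceeds 2, so $2^l<\log_2k$. This proves the first claim.

For $X=G_S$, multiplying the inequalities for all scales gives

$$s_1(X)\le s_{2m_\ell}(X)\le(8C_0)^\ell\,\frac{m_\ell}{m_0}\,\|X\|_2\le Cu(\log k)^C\,\frac{\|X\|_2}{k}.$$

Now use (2.3). $\square$

The next lemma is the main tool. Only $m$ random columns are needed to make exceptional behavior at the scale $m$ very unlikely, however the other columns were chosen.

LEMMA 2.2. *Let $m$ be a scale and let $X=(B\ \ Z)$, where $B$ is any fixed $k\times(k-m)$ matrix of full column rank and $Z$ is a $k\times m$ standard Gaussian matrix. Then $X$ is exceptional at the scale $m$ with probability at most $Ce^{-cum}$.*

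PROOF. Put $i=2m'$. Then $4um\le i^2$ and $i\le m/144$. By the singular value decomposition of $B$, the matrix $X$ is orthogonally equivalent to

$$\begin{pmatrix}\Sigma_0&0&Z_0\\0&\Sigma_1&Z_1\\0&0&Z_2\end{pmatrix}.$$

Here $\Sigma_1$ holds the $m$ smallest singular values of $B$, and $Z_1,Z_2$ are independent $m\times m$ standard Gaussian matrices. By interlacing,

$$\|\Sigma_1\|_2=\sigma_{k-2m+1}(B)\le s_{2m}(X).$$

The inverse of the displayed matrix contains the block $-\Sigma_1^{-1}Z_1Z_2^{-1}$. Let the columns of $V$ be right singular vectors of $Z_2$ for its $2i$ smallest singular values, and put $Y=Z_1V$. Then $Y$ is an $m\times2i$ standard Gaussian matrix, and

$$\frac1{s_i(X)}=\sigma_i(X^{-1})\ge\frac{\sigma_i(Z_1Z_2^{-1})}{s_{2m}(X)}\ge\frac{\sigma_i(Y)}{s_{2i}(Z_2)\,s_{2m}(X)}.\tag{2.4}$$

To bound $\sigma_i(Y)$, let

$$h(Y)=\Big(\sum_{l=1}^{2i}\big(\sigma_l(Y)-\sqrt m\big)^2\Big)^{1/2}.$$

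This is the Frobenius distance from $Y$ to the set $\{\sqrt m\,U:U^TU=I\}$, so $h$ is 1-Lipschitz. Moreover,

$$\mathbb E h^2\le\mathbb E\|Y^TY-mI\|_F^2/m=2i(2i+1),$$

and therefore $\mathbb Eh\le3i\le\sqrt{im}/4$. If $\sigma_i(Y)<\sqrt m/2$, then $h(Y)>\sqrt{im}/2$. By Gaussian concentration this has probability at most $e^{-im/32}\le e^{-4i^2}$.

By (2.1), $s_{2i}(Z_2)\le2C_0i/\sqrt m$ except with probability $Ce^{-ci^2}$. Outside these two events, (2.4) gives $s_i(X)\le4C_0(i/m)s_{2m}(X)$, so $X$ is not exceptional. $\square$

## 3 Well-conditioned blocks.

We now show that blocks much better than (1.1) exist.

THEOREM 3.1. *Let $n\ge3k$, $1\le r\le k/2$ and $0<\varepsilon\le1/8$. With probability at least $1-C\varepsilon^2-C/r$, there is a $k$-set $S$ with*

$$\{1,\dots,k-r\}\subset S\subset\{1,\dots,k+r\}\tag{3.1}$$

*such that*

$$\sigma_{\min}(G_S)^2\ge\varepsilon r/k\qquad\text{and}\qquad\mu(S)\le2\sqrt{kn/(\varepsilon r)}.$$

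*On the other hand, with high probability every $k$-set satisfies*

$$\mu(S)\ge\tfrac16\sqrt{n/\log(en/k)}.$$

PROOF. The Gram matrix of $j\le k$ columns of $G$ has the Wishart density

$$p_j(W)\propto(\det W)^{(k-j-1)/2}e^{-\operatorname{tr}W/2},\qquad W\succ0.$$

For $x>0$, the likelihood ratio of the law of $W+xI$ to that of $W$ is

$$L_j(W)=\frac{p_j(W-xI)}{p_j(W)}=e^{jx/2}\det(I-xW^{-1})^{(k-j-1)/2}\,\mathbf 1\{W\succ xI\}.\tag{3.2}$$

Put $L_S=L_k(G_S^TG_S)$. Then $\mathbb EL_S=1$. Also $L_S\ge e^{kx/2}$ if $\sigma_{\min}(G_S)^2>x$, and $L_S=0$ otherwise. Hence

$$\mathbb P(\sigma_{\min}(G_S)^2>x)\le e^{-kx/2}.$$

Take $x=4\log(en/k)$ and sum over the at most $(en/k)^k$ sets. With (2.3), this proves the last assertion.

For the first assertion take $x=\varepsilon r/k$. We may assume that $r$ exceeds a large constant. Let $M$ be the average of $L_S$ over the $N=\binom{2r}r$ sets in (3.1). We bound $\mathbb P(M>0)$ from below.

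Consider two of these sets with $|S\setminus S'|=\rho\ge1$, and put $j=k-\rho$. Given the $j$ common columns, $L_S$ and $L_{S'}$ are independent. By rotation invariance, their conditional means depend only on the Gram matrix of the common columns. A principal block of $W+xI$ is the corresponding block of $W$ plus $xI$, so both conditional means equal $L_j$. Thus

$$\mathbb E L_SL_{S'}=\mathbb EL_j^2=\int L_j(W+xI)\,p_j(W)\,dW.\tag{3.3}$$

Since $j<k$, (3.2) gives $L_j\le e^{kx/2}\le e^{r/16}$. So (3.3) is always at most $e^{r/16}$.

We need a better bound when $\rho\ge r/4$. The tail estimates for the pseudoinverse of a Gaussian matrix [13, Proposition 10.4] imply that, for $\rho\ge4$, the event

$$\mathcal E=\big\{\operatorname{tr}W^{-1}\le100k/\rho,\quad\|W^{-1}\|_2\le100k/\rho^2\big\}$$

has probability at least $1-5e^{-\rho}$ under $p_j$. Its complement contributes at most $5e^{r/16-r/4}$ to (3.3). On $\mathcal E$ we have $x\|W^{-1}\|_2\le1/2$ and $\operatorname{tr}W^{-2}\le10^4k^2/\rho^3$. Therefore, on $\mathcal E$,

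$$\begin{aligned}L_j(W+xI)\,p_j(W)&=p_j(W-xI)\det(I-x^2W^{-2})^{-(\rho-1)/2}\\&\le p_j(W-xI)\exp\big(\rho x^2\operatorname{tr}W^{-2}\big)\\&\le p_j(W-xI)\,e^{C\varepsilon^2}.\end{aligned}$$

So $\mathcal E$ contributes at most $e^{C\varepsilon^2}$.

For fixed $S$ and uniformly chosen $S'$, the number $\rho$ is hypergeometric with mean $r/2$. Hoeffding's inequality gives $\mathbb P(\rho<r/4)\le e^{-r/8}$. Altogether,

$$\frac1N\sum_{S'\ne S}\mathbb EL_SL_{S'}\le e^{C\varepsilon^2}+6e^{-r/16}.\tag{3.4}$$

The term $S'=S$ must be truncated. Let $\mathbb P_S$ be the probability measure with density $L_S$, and let $\mathbb E_S$ be its expectation. Under $\mathbb P_S$, the variable $L_S$ has the law of

$$e^{kx/2}\prod_{i=1}^k\big(1+x/s_i(Z)^2\big)^{1/2},$$

where $Z$ is $k\times k$ standard Gaussian. By (2.1), (2.2) and the monotonicity of $s_i$, with probability at least $1-C/r$ we have $s_1(Z)\ge1/(r\sqrt k)$, and $s_i(Z)\ge ci/\sqrt k$ for all $i\ge\sqrt r$. The displayed expression is then at most $\exp(r/16+C\sqrt r\log r)$. Since $N\ge2^r$, the event $\mathcal D=\{L_S\le N/r\}$ satisfies $\mathbb P_S(\mathcal D)\ge1-C/r$.

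By symmetry among the $N$ sets, $\mathbb P(M>0)=\mathbb E_S(1/M)$. The Cauchy–Schwarz inequality and (3.4) now give

$$\mathbb P(M>0)\ge\frac{\mathbb P_S(\mathcal D)^2}{\mathbb E_S(M\mathbf 1_{\mathcal D})}\ge\frac{(1-C/r)^2}{e^{C\varepsilon^2}+C/r}\ge1-C\varepsilon^2-C/r.$$

If $M>0$, some set in (3.1) has $\sigma_{\min}(G_S)^2>x$. The bound on $\mu$ follows because $\sigma_1(G)\le2\sqrt n$ except with probability $2e^{-cn}$. $\square$

With $r=\lfloor k/2\rfloor$ we obtain $\mu(S)\le C\sqrt{n/\varepsilon}$. The matrix $V=(GG^T)^{-1/2}G$ is uniformly distributed among the matrices with orthonormal rows, and (2.3) gives $\mu(S)\le\|V_S^{-1}\|_2\le6\mu(S)$. Thus for $n\ge3k$ and large $k$, the conjecture of [11] holds up to a constant factor for most subspaces.

## 4 Algorithms.

A rule may use random numbers that are independent of $G$. It is assumed to be measurable, and its running time is not restricted.

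DEFINITION 4.1. *A sequential rule with capacity $k+r$ maintains a set of columns, the buffer, which is initially empty. It repeats the following steps.*

*Step 1. Give a score to each column that has never been admitted. The score may be any function of that column, its index, the columns admitted so far with their indices, and the random numbers.*

*Step 2. Admit the column of highest score to the buffer, breaking ties by index.*

*Step 3. Discard columns from the buffer permanently, so that at most $k+r$ remain. This choice may be any function of the columns admitted so far, their indices, and the random numbers.*

THEOREM 4.1. *Let $n\ge3k$ and $r\ge0$, and fix a sequential rule with capacity $k+r$. With high probability, at every step, every $k$-set $S$ with at most $r$ columns outside the buffer satisfies*

$$\mu(S)\ge\frac{\sqrt{kn}}{(1+\sqrt r)(\log n)^C}.$$

PROOF. Condition on the random numbers. Take $u=C_1(1+\sqrt r)\log n$, with $C_1$ a large constant, and fix a scale $m$. Let $B_t$ be the buffer after $t$ admissions. For an $m$-set $J$, let $B_t^J$ be the buffer when the rule is run with the columns of $J$ withheld. It does not depend on $G_J$. Define

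$$\mathcal F(J,t)=\{S:\ |S|=k,\ J\subset S,\ |S\setminus B_t^J|\le m+r\}.$$

We claim that each set in the theorem belongs to one of these families. Suppose that $|S\setminus B_T|\le r$. Let $t\le T$ be the last time at which at least $m$ columns of $S$ have not yet been admitted, and let $J$ consist of $m$ of them. Columns that have not been admitted affect neither the other scores nor the discards, so $B_t=B_t^J$. If $t=T$, the claim is clear. If $t<T$, exactly $m$ columns of $S$ have not been admitted at time $t$. Every other column of $S\setminus B_t$ has been discarded, and hence lies in $S\setminus B_T$. This proves the claim.

A member of $\mathcal F(J,t)$ has at most $m+r$ columns outside $B_t^J$, and it omits at most $m+2r$ columns of $B_t^J$. So there are at most $(n+1)^{3m+3r+1}$ triples $(J,t,S)$. Given the columns outside $J$, the family $\mathcal F(J,t)$ is fixed and Lemma 2.2 applies to each member. The probability that some member of some family is exceptional at the scale $m$ is therefore at most

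$$C(n+1)^{3m+3r+1}e^{-cum}.$$

Since $m\ge u$, we have $um\ge C_1\max(m,r)\log n$. The probability is thus at most $1/n$ when $C_1$ is large. Sum over the scales and apply Lemma 2.1. $\square$

The rule that admits the first $k+r$ columns is sequential. By Theorem 3.1, the dependence on $r$ in Theorem 4.1 is therefore sharp for $r\le k/2$.

We turn to rules that may look at the whole matrix. For $0<\delta\le1$, let $G^\delta$ be obtained from $G$ by replacing each column, independently with probability $\delta$, by a fresh Gaussian column. We allow a rule to be defined only on a set $\Omega$ of matrices. Outside $\Omega$ it returns nothing.

DEFINITION 4.2. *A rule that returns $k$-sets is $D$-stable if, for every $\delta$, its outputs $S$ on $G$ and $S'$ on $G^\delta$ can be coupled, given the two matrices, so that*

$$\mathbb E\big(|S\setminus S'|\,\mathbf 1\{G,G^\delta\in\Omega\}\big)\le D\delta k.$$

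THEOREM 4.2. *Let $n\ge3k$ and $r\ge0$, and fix a $D$-stable rule. With high probability, either the rule returns nothing, or every $k$-set $T$ within $r$ exchanges of its output satisfies*

$$\mu(T)\ge\frac{\sqrt{kn}}{(1+D+\sqrt r)(\log n)^C}.$$

PROOF. Take $u=C_1(1+D+\sqrt r)\log^3n$ and fix a scale $m$. Let $g(G)$ be the probability, given $G$, that the rule returns a set within $r$ exchanges of a set exceptional at this scale. Thus $g=0$ outside $\Omega$. Put $p=\mathbb Eg(G)$.

Let $\delta=2m/k$, and let $J$ be the set of resampled columns. Given $J$ and the common columns, $G$ and $G^\delta$ are independent and identically distributed. Hence $\mathbb E\,g(G)g(G^\delta)\ge p^2$. It follows that, with probability at least $p^2$, both $S$ and $S'$ exist and $S'$ is within $r$ exchanges of a set that is exceptional for $G^\delta$. Let $T$ be the lexicographically first such set, and put $d=\lceil m(1+D)\log^2n\rceil$. One of the following must then occur.

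(a) $|S\setminus S'|>d$. By stability and Markov's inequality, this has probability at most $2/\log^2n$.

(b) $|T\cap J|<m$. The set $T$ is determined by $(G^\delta,S')$, and this pair is independent of $J$. So $|T\cap J|$ is binomial with mean $2m$, and the probability is at most $e^{-m/4}\le1/n$.

(c) Some set within $d+r$ exchanges of $S$ contains at least $m$ columns of $J$ and is exceptional for $G^\delta$. The fresh columns are independent of $(G,S,J)$. For each of the at most $n^{2(d+r)}$ candidate sets, we condition on all but $m$ of its fresh columns and apply Lemma 2.2. The probability is at most $Cn^{2(d+r)}e^{-cum}$, which is at most $1/n$ when $C_1$ is large.

Consequently $p\le C/\log n$. The sum over the scales is $O(\log\log k/\log n)$, and Lemma 2.1 finishes the proof. $\square$

Cyclic pivoting can readmit a column that it has removed, so it is not a sequential rule. We show that it stays very close to one.

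THEOREM 4.3. *Let $n\ge3k$, and let $S_0$ be the set chosen from $G$ by Golub's pivoting. With high probability the following holds for all $0<f<1$. Every sequence of single exchanges that starts at $S_0$, and multiplies $|\det G_S|$ by at least $1/f$ at each exchange, has length at most*

$$13\,\big(\log n/\log(1/f)\big)^2.$$

*Every set $S$ in such a sequence satisfies*

$$\mu(S)\ge\frac{(1-f)\sqrt{kn}}{(\log n)^C}.$$

PROOF. We prove that, with high probability, for all $r\ge1$ and all $S$ within $r$ exchanges of $S_0$,

$$(\det G_S)^2\le n^{7\sqrt r}(\det G_{S_0})^2.\tag{4.1}$$

A sequence of length $r$ then has $f^{-2r}\le n^{7\sqrt r}$, which gives the first assertion. The second follows from Theorem 4.1, because Golub's pivoting is a sequential rule. To cover all $f$ at once, apply that theorem for $r=1,2,4,\dots$ up to $2k$. Apart from the common event (2.3), each application fails with probability $O(\log\log k/n)$.

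Let $x_1,\dots,x_k$ be the pivot columns in the order chosen. Put $E_t=\operatorname{span}(x_1,\dots,x_t)$ and $\rho_t=\operatorname{dist}(x_t,E_{t-1})$. Given the first $t$ pivots and their indices, the other columns are independent Gaussian vectors conditioned to lie in the symmetric convex set

$$K_t=\{y:\ \operatorname{dist}(y,E_{s-1})\le\rho_s,\ s=1,\dots,t\}.$$

Let $F_t$ be the Gaussian measure of $K_t$, with $F_0=1$. Given the earlier pivots, $F_t/F_{t-1}$ is distributed as the largest of $n-t+1$ independent uniform variables. So $-\log F_k$ is a sum of independent exponential variables. Its mean is at most $k/(n-k)\le1/2$ and its variance is at most $1/(4k)$. With high probability, therefore, $F_k>1/2$.

On this event, $\rho_t^2$ exceeds the median of $\chi^2_{k-t+1}$ for every $t$. The median of $\chi_j^2$ exceeds $j-2/3$ by [3]. Thus

$$\rho_t^2\ge(k-t+1)-2/3,\qquad t=1,\dots,k.\tag{4.2}$$

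Now fix at most $r$ positions to be dropped from the list of pivots, and equally many positions to be taken from the list of the other columns, ordered by index. Let $S$ be the resulting set. Apply the Gram–Schmidt process to the retained pivots in order, and then to the new columns. Label the steps by $l=k,k-1,\dots,1$, the codimension of the span of the preceding columns.

If step $l$ treats the pivot $x_t$, the squared distance produced is $\rho_t^2+Y_l$. Here $Y_l$ is the squared norm of the projection of $x_t$ on a subspace of $E_{t-1}$ of dimension $a_l=l-(k-t+1)$, and this subspace is determined by the earlier pivots. If step $l$ treats a new column, call the squared distance $Y_l$ and put $a_l=l$. By (4.2) and the inequality $\prod_{j\le k}j/(j-2/3)\le3k$,

$$\frac{(\det G_S)^2}{(\det G_{S_0})^2}\le3k\,\Lambda,\qquad\Lambda=\prod_{l=1}^k\frac{l-a_l+Y_l}{l}.\tag{4.3}$$

We bound the moments of $\Lambda$ without assuming (4.2). By Hargé's inequality [14], conditioning a centered Gaussian vector on a symmetric convex set cannot increase the mean of a convex function. This applies directly to the new columns. It also applies to $x_t$. Indeed, condition on the earlier pivots and on the components orthogonal to $E_{t-1}$ of all remaining columns. These data determine the index of $x_t$. The component of $x_t$ in $E_{t-1}$ is then a standard Gaussian vector conditioned on

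$$\{y\in E_{t-1}:\ \operatorname{dist}(y,E_{s-1})^2\le\rho_s^2-\rho_t^2,\ s<t\},$$

which is symmetric and convex. Hence, for an integer $q\ge1$, the conditional mean of $(l-a_l+Y_l)^q$ given the earlier steps is at most

$$\mathbb E(l-a_l+\chi^2_{a_l})^q\le\mathbb E(\chi_l^2)^q=\prod_{h=0}^{q-1}(l+2h)\le l^qe^{q^2/l}.$$

The first inequality here is Jensen's. Since $\sum_{l\le k}1/l\le\log n$, we obtain $\mathbb E\Lambda^q\le n^{q^2}$.

With $q=\lceil\sqrt r\,\rceil$, Markov's inequality gives $\mathbb P(\Lambda>n^{6\sqrt r})\le n^{-5r}$. There are at most $n^{2r}$ choices of positions, and $\sum_{r\ge1}n^{-3r}\to0$. Together with (4.3) and $3k\le n$, this proves (4.1). $\square$

## 5 Examples.

EXAMPLE 5.1. Golub's pivoting is sequential, with the residual norm as the score. So is partial pivoting on $G^T$. Random pivoting with probabilities proportional to the squared residual norms is sequential as well: divide each squared norm by a fresh exponential variable. Theorem 4.1 also covers any greedy rule that maximizes a function of the enlarged block, such as its smallest singular value or an incremental condition estimate. It covers every one-pass method that keeps $k+r$ candidate columns.

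EXAMPLE 5.2. Volume sampling chooses $S$ with probability proportional to $(\det G_S)^2$. It is 2-stable. To see this, recall that the determinantal measures of nested subspaces admit a monotone coupling [18, Theorem 6.2]. Hence the laws of $S$ given $j\in S$ and given $j\notin S$ can be coupled to differ by one exchange. The second law does not depend on column $j$. Since $\mathbb P(j\in S)=k/n$, resampling one column costs at most $2k/n$ exchanges on average. The triangle inequality for couplings gives $2\delta k$ for $G^\delta$.

EXAMPLE 5.3. Let $P:\mathbb R^{k\times n}\to\mathbb R^n$ be a polynomial map of degree $d$ with $\mathbb E\|P(G)\|_2^2\le\alpha k$. Return the $k$-set $S$ if $P_j(G)\ge2/3$ on $S$ and $P_j(G)\le1/3$ off $S$. Each Hermite component of $P$ involves at most $d$ columns, so

$$\mathbb E\|P(G)-P(G^\delta)\|_2^2\le2\delta d\alpha k.$$

When both outputs exist, $\|P(G)-P(G^\delta)\|_2^2\ge\frac29|S\setminus S'|$. The rule is therefore $9d\alpha$-stable. For $n=3k$ and fixed $\alpha,\beta>0$, Theorem 4.2 shows that reaching $\mu\le k^{1-\beta}$ with constant probability requires degree at least $k^{\beta-o(1)}$.

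EXAMPLE 5.4. Fix $f<1$. Theorem 4.3 applies to Algorithm 1 of [20], and to the exchange loop of [12] when it starts from Golub's pivoting. On $G$ both make $O(\log^2n)$ exchanges with high probability. This agrees with the small exchange counts reported in [20].

Pan and Tang also observed that the reverse pivoted magnitude $\tau(R_{11})$, the least distance from a selected column to the span of the others, estimated $\sigma_k$ better than $\sigma_{\min}(R_{11})$ did. They left open how general this is. For an $f$-pivoted block, the proofs of their Lemma 2.2 and Theorem 3.1 give $\tau(R_{11})\ge f\sigma_k/\sqrt{n-k+1}$. With Theorem 4.3, cyclic pivoting on $G$ therefore ends, with high probability, with

$$\frac{\tau(R_{11})}{\sigma_{\min}(R_{11})}\ge\frac{f(1-f)\sqrt k}{(\log n)^C}.$$

This ratio never exceeds $\sqrt k$. In the Gaussian model the effect they observed is thus nearly as large as it can be.

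## 6 Concluding remarks.

All three barriers have the same cause. A block that improves on (1.1) by a power of $k$ must have too few small singular values at some scale. A small number of random columns destroys this property, whatever the other columns are. A sequential rule must still add such columns, and a stable rule cannot adjust to them. Exhaustive search over $2r$ columns, which examines at most $4^r$ blocks, does gain a factor of order $\sqrt r$.

We have not proved a lower bound for all polynomial-time algorithms. In particular, Theorem 4.3 says nothing for $f=1$. A rule that first processes all the columns together, for instance by orthonormalizing the rows, is covered by our theorems only if it is stable. We also do not know whether $D$ can be replaced by $\sqrt D$ in Theorem 4.2. We conjecture that, for $n=3k$ and any fixed $\beta>0$, no polynomial-time algorithm finds $S$ with $\mu(S)\le k^{1-\beta}$ with constant probability. If so, the conjecture of [11], even if true, has no efficient algorithmic form.

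## REFERENCES

1. N. Bansal and Y. Xu, *Hardness of A/E-design under partition constraints*, arXiv:2608.05468, 2026.
2. S. Chandrasekaran and I. C. F. Ipsen, *On rank-revealing factorisations*, SIAM J. Matrix Anal. Appl., 15 (1994), pp. 592–622.
3. J. Chen and H. Rubin, *Bounds for the difference between median and mean of gamma and Poisson distributions*, Statist. Probab. Lett., 4 (1986), pp. 281–283.
4. A. Çivril and M. Magdon-Ismail, *On selecting a maximum volume sub-matrix of a matrix and related problems*, Theoret. Comput. Sci., 410 (2009), pp. 4801–4811.
5. A. Damle, *Computing strong rank-revealing factorizations for matrices with orthonormal rows*, arXiv:2607.13532, 2026.
6. A. Damle, S. Glas, A. Townsend, and A. Yu, *How to reveal the rank of a matrix?*, arXiv:2405.04330, 2024.
7. K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.
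8. A. Edelman, *Eigenvalues and condition numbers of random matrices*, SIAM J. Matrix Anal. Appl., 9 (1988), pp. 543–560.
9. D. Gamarnik, A. Jagannath, and A. S. Wein, *Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics*, SIAM J. Comput., 53 (2024), pp. 1–46.
10. G. H. Golub, *Numerical methods for solving linear least squares problems*, Numer. Math., 7 (1965), pp. 206–216.
11. S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.
12. M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.
13. N. Halko, P.-G. Martinsson, and J. A. Tropp, *Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011), pp. 217–288.
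14. G. Hargé, *A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces*, Probab. Theory Related Fields, 130 (2004), pp. 415–440.
15. Y. P. Hong and C.-T. Pan, *Rank-revealing QR factorizations and the singular value decomposition*, Math. Comp., 58 (1992), pp. 213–232.
16. H. Huang and K. Tikhomirov, *Average-case analysis of the Gaussian elimination with partial pivoting*, Probab. Theory Related Fields, 189 (2024), pp. 501–567.
17. I. C. F. Ipsen and A. K. Saibaba, *Many (most?) column subset selection criteria are NP hard for a few columns*, arXiv:2511.02740, 2025.
18. R. Lyons, *Determinantal probability measures*, Publ. Math. Inst. Hautes Études Sci., 98 (2003), pp. 167–212.
19. R. Mallarapu and M. Sellke, *Strong low degree hardness for the number partitioning problem*, preprint, 2025.
20. C.-T. Pan and P. T. P. Tang, *Bounds on singular values revealed by QR factorizations*, BIT, 39 (1999), pp. 740–756.
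21. B. Sun, *Selecting $2\times2$ submatrices with optimally bounded inverses*, arXiv:2611.34506, 2026.
22. S. J. Szarek, *Condition numbers of random matrices*, J. Complexity, 7 (1991), pp. 131–149.
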